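# Optimal Change Detection for Singular Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for tests of a change in model parameters usually require an invertible Fisher information. This requirement fails for neural networks, mixtures, hidden Markov models and ARMA models with redundant components. We construct a test that needs neither identifiability, nor an information matrix, nor independent data. Under three metric conditions, it keeps its level at every sample size. It matches the power of an oracle that knows the changepoint and both parameters and works at a level of about $1/\log n$, and we show that this price cannot be lowered. For the analytic models just listed, the optimal power at signal strength $\rho$ is $\Phi(\rho-\sqrt{2\log\log n})+o(1)$, uniformly over the parameter set, singular points included. ReLU networks provably behave differently: they need $\rho^2\gtrsim\log n$.

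## 1 Introduction

A model deployed on a data stream has to be watched, because the mechanism that produces the data may shift. Liu, Salmon and Harchaoui [1] proposed a score test for this task, the *auto-test*. Their main result is a $\chi^2$ limit for its statistics, from which they derive consistency in level and in power.

That result has three limitations. It assumes a positive definite Fisher information and an asymptotically normal estimator. Its power guarantee covers only independent data, a fixed jump and a changepoint in the bulk of the sample. Finally, its Bonferroni thresholds are of order $\log n$.

The first limitation matters for the intended applications. A network with an unused hidden unit has singular information, and so does an ARMA model with cancelling roots. The ARMA experiments in [1] report very high false alarm rates, which the authors trace to ill-conditioning.

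We remove all three limitations with a different test, the *mixture test*.

- Its level holds at every sample size (Theorem 2).
- Its power satisfies a finite-sample oracle inequality at every alternative (Theorem 3).
- It detects a change once the log-likelihood ratio exceeds $\log\log n+O(\log\log\log n)$, and no test does better (Theorems 3 and 4). Both statements hold at almost all locations on the logarithmic scale.
- In analytic models, singular or not, it attains the exact limit of the minimax risk (Theorem 5 and Proposition 7).

The last point rests on a geometric fact: the normalized differences of an analytic model form a relatively compact set (Lemma 6). The same fact yields a linear-time score test with the optimal rate for smooth regression networks (Proposition 1).

**Previous work on change detection.** Likelihood ratio statistics in regular models obey Darling–Erdős limit theorems [2, 3]. The sharpest optimality results we know of concern a change in a mean. Verzelen et al. [4] obtain the threshold $\sqrt{2\log\log n}$ in one dimension, together with the location-dependent penalty that we borrow below. High-dimensional means are treated in [5, 6, 7] and heavy tails in [8]. For means, those papers have a better dependence on the dimension than ours. To our knowledge, no sharp detection boundary was known for singular models, with or without dependence.

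Several of our tools are classical. Metric dimension is due to Le Cam and Birgé [9, 10], and our other two conditions resemble those in [11, 12]. Averaged likelihood ratios are studied in [13], and priors centred at each null value in [14]. The lower bound is a martingale version of the truncated second moment method [15]. Watanabe [16] uses finitely generated ideals to study singular models, and Gassiat and van Handel [17] bound the local entropy of location mixtures.

## 2 Likelihood-Based Change Detection

We observe $W_1,\dots,W_n$. The model specifies conditional densities $p_\theta(\cdot\mid W_{1:k-1})$ for $\theta\in\Theta$. As in [1], it is correctly specified. A *path* $\xi\in\Theta^n$ defines a law $P_\xi$ with density
$$p_\xi=\prod_{k=1}^n p_{\xi_k}(W_k\mid W_{1:k-1}).$$
We identify $\theta$ with the constant path. The path equal to $\theta_0$ up to time $\tau$ and to $\theta_1$ afterwards is written $[\tau,\theta_0,\theta_1]$.

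**(P0)** Testing for a jump:
$$\mathbf H_0:\ \xi\text{ is constant},\qquad \mathbf H_1:\ \xi=[\tau,\theta_0,\theta_1]\text{ with }1\le\tau<n,\ \theta_1\ne\theta_0 .$$

For an alternative $\xi$, let $S$ be the shorter of its two segments (the second in case of a tie), and let $t=|S|$. Let $\theta_\circ$ be the parameter on $S$ and $\theta_*$ the other one. Define
$$\Lambda=\log\frac{\prod_{k\in S}p_{\theta_\circ}(W_k\mid W_{1:k-1})}{\prod_{k\in S}p_{\theta_*}(W_k\mid W_{1:k-1})},\qquad L_\tau=\log\big(1+\log\min\{t,n/t\}\big),\qquad L=\log\log n .$$
A ratio with zero denominator is $+\infty$. We take $n\ge16$, so that $L>1$ and $L_\tau\le L$.

### 2.1 Likelihood mixtures and mixture-based testing

Let $\delta$ be a pseudo-metric on $\Theta$, and put $r(\xi,\xi')^2=\sum_k\delta(\xi_k,\xi'_k)^2$. A set is *$u$-separated* if its pairwise distances exceed $u$.

**Assumption 1.** There are $D,K\ge1$ such that:

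- **A1.** For all $u>0$ and $v\ge0$, a $u$-separated subset of a ball of radius $v$ has at most $(1+v/u)^D$ points.
- **A2.** $\mathrm{TV}(P_\xi,P_{\xi'})\le K\,r(\xi,\xi')$ for all paths with at most two jumps.
- **A3.** $\int\sqrt{p_\xi\, p_\theta}\le K\exp\{-r(\xi,\theta)^2/K\}$ for all $\theta$ and all paths $\xi$ with at most one jump.

For independent data, take $\delta$ to be the Hellinger distance $h$, where $h^2=\int(\sqrt p-\sqrt{p'})^2$. Then **A2 and A3 hold in every model** with $K=2$. Indeed, $\mathrm{TV}\le h$, the quantity $h^2$ is subadditive over products, and the affinity $1-h^2/2$ is multiplicative. Only the dimension condition A1 remains.

Fix $\alpha\in(0,1)$ and set $\eta=\alpha/(12K)$. Let $\mathcal N_j$ be a maximal $(\eta/\sqrt j)$-separated subset of $\Theta$. It is countable by A1. Let $\omega$ be the probability on $\{1,\dots,n-1\}$ with
$$\omega(\tau)\ \propto\ \frac1{t\,e^{L_\tau}(1+L_\tau)^2}.$$

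> **Algorithm 1 (mixture test).**
>
> 1. For each $\tau$, form $\mathcal A_\tau=\{[\tau,\theta_0,\theta_1]:\theta_0\in\mathcal N_\tau,\ \theta_1\in\mathcal N_{n-\tau}\}$.
> 2. For each $\vartheta\in\mathcal N_n$, compute
> $$B(\vartheta)=\sum_{\tau=1}^{n-1}\omega(\tau)\sum_{\xi\in\mathcal A_\tau}\Big(1+\frac{r(\xi,\vartheta)}\eta\Big)^{-4D}\frac{p_\xi}{p_\vartheta}.$$
> 3. Output $\psi=\mathbf 1\{\inf_{\vartheta\in\mathcal N_n}B(\vartheta)\ge4/\alpha\}$.

Each candidate null value is thus compared with a mixture centred at that value. This centring avoids the penalty of order $\log n$ that a single prior would incur.

### 2.2 Sparse alternatives

Problem (P1) of [1] restricts $\theta_1-\theta_0$ to have few nonzero entries. Our upper bounds cover all jumps. Our lower bounds need only one curve of alternatives, along which a single coordinate may move. In a fixed model, the setting of [1], Theorem 5 therefore settles (P0) and (P1) together.

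### 2.3 Differentiable programming

If only the optimal rate is wanted, gradients suffice. Consider independent pairs $W=(X,Y)$ with $Y=f_\theta(X)+\varepsilon$. The noise is standard normal and independent of $X$, and $X$ has a fixed, compactly supported law. Let $f_\theta(x)$ be jointly analytic, with $\theta$ in a connected open set $U\subset\mathbb R^d$, and let $\Theta\subset U$ be compact.

Take any sequence $\vartheta_1,\vartheta_2,\dots$ dense in $U$, for instance a random one. Stack the scores at these untrained values:
$$G_k=\big(\nabla\log p_{\vartheta_i}(W_k)\big)_{i\le m}.$$
The *probe test* rejects if, for some power of two $j\le n/2$,
$$\Big|\sum_{k\le j}(G_{n+1-k}-G_k)\Big|\ge C_1\sqrt{j\,\{L_j+\log(2/\alpha)\}} .$$

**Proposition 1.** There are $m,C_1,C_2$, depending only on the model and on $(\vartheta_i)$, such that the probe test has level $\alpha$. Its power is at least $1-\alpha$ whenever $t\,h(\theta_0,\theta_1)^2\ge C_2\{L_\tau+\log(2/\alpha)\}$.

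## 3 Level and Power

The first three theorems hold for every $n\ge16$. Their proofs, and that of Theorem 5, are in Appendix B.

**Theorem 2 (Null hypothesis).** Under A1 and A2, $\sup_\theta E_\theta\psi\le\alpha$.

**Theorem 3 (Fixed alternative hypothesis).** There is an absolute constant $C_0$ with the following property. Under Assumption 1, let $\xi=[\tau,\theta_0,\theta_1]$ and
$$R=C_0D\log\frac{2KD(1+L_\tau)}\alpha .$$

(a) Every test $\phi$ of level $e^{-L_\tau-R}$ satisfies $E_\xi\psi\ge E_\xi\phi-\alpha$. The test $\phi$ may depend on $\xi$.

(b) If $t\,\delta(\theta_0,\theta_1)^2\ge2K(L_\tau+R)$, then $E_\xi\psi\ge1-\alpha$.

(c) If $t\le n\,e^{-4(L_\tau+R)}$, then $E_\xi\psi\ge P_\xi(\Lambda>L_\tau+R+1)-\alpha$.

In the regime $\tau/n\to\lambda\in(0,1)$ of [1], $L_\tau$ is bounded. If $\alpha$ decreases slowly, part (b) gives vanishing errors as soon as $\sqrt n\,\delta(\theta_0,\theta_1)\to\infty$. For a fixed jump of positive $\delta$-size, it gives exponentially small errors.

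The next result limits every test, even one that knows $\theta_0$.

**Theorem 4 (Lower bound).** Assume A2, and fix a test $\phi$ and $\theta_0\in\Theta$. There is a set $T$ of integers with
$$\sum_{t\in T}\frac1t\le\frac{1+4\log L}{L^2}\,\log n$$
such that the following holds. If $t\le n/2$, $t\notin T$ and $t\,\delta(\theta_0,\theta_1)^2\le L^2$, then $\xi=[n-t,\theta_0,\theta_1]$ satisfies
$$E_\xi\phi\le E_{\theta_0}\phi+P_\xi(\Lambda>L-5\log L)+4K/L. \tag{1}$$

Since $\sum_{t\le n/2}1/t\sim\log n$, the set $T$ is negligible on the logarithmic scale. Some exceptions are unavoidable, because a test can be tailored to one location.

For a fixed model and $\alpha=1/L$, we have $R=O(\log L)$. For large $n$, Theorem 3(c) then applies to all $t\le n/\log^5n$, and Theorem 3(b) covers the jumps excluded from Theorem 4. The two theorems thus place the detection threshold at
$$\Lambda=\log\log n+O(\log\log\log n),$$
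without any smoothness.

Moment bounds make the power explicit. Let $h_k$ be the Hellinger distance between the conditional laws of $W_k$ under $\theta_0$ and $\theta_1$. Put
$$z_k=\sqrt{\frac{p_{\theta_*}(W_k\mid W_{1:k-1})}{p_{\theta_\circ}(W_k\mid W_{1:k-1})}}-1,\qquad V=\sum_{k\in S}h_k^2,\qquad\rho(\xi)^2=4E_\xi V .$$
In a regular i.i.d. model with information $\mathcal I$ and a small jump $\Delta$, one has $\rho^2\approx t\,\Delta^\top\mathcal I\Delta$.

**Assumption 2.** The conditional densities are positive. For every alternative, writing $\delta=\delta(\theta_0,\theta_1)$:

- **B1.** $E_\xi V\le Kt\delta^2$. If $t\ge K$, also $E_\xi V\ge t\delta^2/K$.
- **B2.** If $\delta\le1/K$, then $E_\xi z_k^4\le K\delta^4$ for $k\in S$, and $\operatorname{Var}_\xi V\le Kt\delta^4$.

**Theorem 5 (Local alternative hypothesis).** Let Assumptions 1 and 2 hold with constants independent of $n$. Let $\psi_n$ be the mixture test run with $\alpha=1/L$ and with $\log L$ in place of both $D$ and $K$, so that neither constant needs to be known.

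(a) The level of $\psi_n$ tends to zero. Uniformly over all alternatives,
$$E_\xi\psi_n\ge\Phi\big(\rho(\xi)-\sqrt{2L}\big)-o(1).$$

(b) For any tests $\phi_n$ and any $\theta_0$, there are sets $T_n$ with $\sum_{t\in T_n}1/t=o(\log n)$ such that
$$E_\xi\phi_n\le E_{\theta_0}\phi_n+\Phi\big(\rho(\xi)-\sqrt{2L}\big)+o(1).$$
This holds uniformly over $\xi=[n-t,\theta_0,\theta_1]$ with $t\le n/2$, $t\notin T_n$ and $\theta_1\in\Theta$.

(c) Suppose that a $\delta$-continuous curve in $\Theta$ joins two points at positive distance. Then, for every $x\in\mathbb R$,
$$\inf_\phi\Big\{\sup_\theta E_\theta\phi+\sup_{\rho(\xi)\ge\sqrt{2L}+x}E_\xi(1-\phi)\Big\}\longrightarrow\Phi(-x),$$
and $\psi_n$ attains this limit.

So at almost all locations on the logarithmic scale, $\psi_n$ is asymptotically uniformly most powerful among tests of vanishing level.

## 4 Examples

A map into a Banach space is *analytic* if it is locally the sum of an absolutely convergent power series. The following lemma puts no condition on the rank of its derivative.

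**Lemma 6.** Let $F$ be an analytic map from an open subset of $\mathbb R^d$ to a real Banach space $\mathbb B$. Let $\Theta$ be a compact subset of its domain, and put $\delta(\theta,\theta')=\|F(\theta)-F(\theta')\|$. Then
$$\mathcal S=\Big\{\frac{F(\theta)-F(\theta')}{\delta(\theta,\theta')}:\ \theta,\theta'\in\Theta,\ \delta(\theta,\theta')>0\Big\}$$
is relatively compact. Consequently:

(a) A1 holds for some finite $D$.

(b) Let $|\cdot|_1\le|\cdot|_2\le\cdots$ be continuous seminorms that together separate the points of $\mathbb B$. Then there are $m$ and $c>0$ such that $|F(\theta)-F(\theta')|_m\ge c\,\delta(\theta,\theta')$ on $\Theta\times\Theta$.

We apply the lemma to the three kinds of model discussed in [1]. In each, $\Theta$ is compact and $\delta$ is defined by the stated map $F$.

**Independent data.** Suppose that $p_\theta\ge q>0$ for a function $q$ and all $\theta\in\Theta$, and that $F(\theta)=p_\theta/q$ is analytic into $L^4(q)$.

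This covers Gaussian location mixtures, including zero weights and coinciding means. It also covers softmax classifiers and Gaussian regression networks with a fixed law of bounded inputs and analytic layers, such as tanh, GELU and attention. For classifiers, $q$ is a constant. In the Gaussian cases, take $q(y)=c\,e^{-|y|^2/2-C|y|}$. Then $p_\theta/q$ extends holomorphically near $\Theta$ with an envelope $C'e^{C'|y|}\in L^4(q)$, which gives analyticity.

**Text and hidden Markov models.** Let the alphabet be finite, and fix the symbols before time 1. Regard $F(\theta)=p_\theta(w\mid\text{past})$ as a function of a left-infinite sequence ending in $w$. Suppose that it is bounded below by a positive constant and is analytic for the norm
$$\|g\|=\|g\|_\infty+\sup_m\gamma^{-m}\operatorname{var}_m g .$$
Here $0<\gamma<1$, and $\operatorname{var}_m g$ is the largest difference of $g$ between two sequences that share their last $m$ symbols.

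Softmax language models with finite context and analytic layers qualify. So do hidden Markov models with positive transition and emission probabilities. For these, Han and Marcus [18] prove that the conditional probability given the infinite past is analytic in such a norm.

**Time series models.** Take a Gaussian ARMA model with unit innovation variance and zero initial values. Neither polynomial may vanish in the closed unit disc, but common roots are allowed. Let $F(\theta)\in\ell^1$ be the Taylor coefficients of the autoregressive polynomial divided by the moving-average polynomial. This map is analytic because inversion is analytic in the Banach algebra $\ell^1$.

**Proposition 7.** All three classes satisfy Assumptions 1 and 2, with constants independent of $n$.

**Non-smooth models.** For independent data, A1 also holds when $h$ is comparable to a power of the Euclidean distance. An example is the uniform law on $[0,\theta]$, with $\theta\in[1,2]$. A decrease of $\theta$ gives $\Lambda=t\log(\theta_0/\theta_1)$, which is about $\rho^2/4$ for small jumps. Theorems 3 and 4 then put the threshold at $\rho^2\sim4L$ instead of $2L$.

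The dimension condition cannot be dropped. The next result is related to Fukumizu's $\log n$ bound for likelihood ratios of networks with unbounded weights [19].

**Proposition 8 (ReLU networks).** Let $Y=\sum_{j=1}^3a_j(X-b_j)_++\varepsilon$, with $X$ uniform on $[0,1]$, independent standard normal noise, $|a_j|\le2$ and $b_j\in[0,1]$. For any sequence of tests, there are alternatives with $\tau=\lceil n/2\rceil$ and $\rho^2\sim\frac15\log n$ at which the power is at most the level plus $o(1)$.

## 5 Conclusion

Singular information does not make change detection harder in the analytic models above. The threshold is set by the likelihood ratio and the number of time scales, for independent and dependent data alike.

The results have limits. Assumption 1 is global, so the local conditions of [1] do not formally imply it. The dependence of $R$ on $D$ is not optimal for Gaussian means [6], and Lemma 6 gives no explicit value of $D$. The mixture test is expensive when $D$ is large, while the fast probe test is only shown to attain the optimal rate.

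## References

1. L. Liu, J. Salmon, Z. Harchaoui. Score-based change detection for gradient-based learning machines. arXiv:2106.14122, 2021.
2. M. Csörgő, L. Horváth. *Limit Theorems in Change-Point Analysis*. Wiley, 1997.
3. R. Davis, D. Huang, Y.-C. Yao. Testing for a change in the parameter values and order of an autoregressive model. *Ann. Statist.* 23, 1995.
4. N. Verzelen, M. Fromont, M. Lerasle, P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51, 2023.
5. F. Enikeeva, Z. Harchaoui. High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47, 2019.
6. H. Liu, C. Gao, R. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 2021.
7. D. Xiang, C. Gao. Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704, 2024.
8. M. Li, Y. Chen, T. Wang, Y. Yu. Robust mean change point testing in high-dimensional data with heavy tails. *IEEE Trans. Inform. Theory* 72, 2026.
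9. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.
10. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
11. I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
12. S. Ghosal, A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35, 2007.
13. H. P. Chan, G. Walther. Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23, 2013.
14. P. Grünwald. The e-posterior. *Phil. Trans. R. Soc. A* 381, 2023.
15. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
16. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
17. E. Gassiat, R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366, 2014.
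18. G. Han, B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory* 52, 2006.
19. K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 2003.
20. E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
21. P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
22. R. Gunning, H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.
23. X. Bressaud, R. Fernández, A. Galves. Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4, 1999.

## Outline of Appendix

Appendix A concerns computation and the probe test. Appendix B proves Theorems 2–5. Appendix C proves the results of Section 4 and does not use the other two. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Appendix B and depend on the model elsewhere.

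## A Implementation Details

For a fixed bounded model and fixed $\alpha$, A1 gives $|\mathcal N_j|=O(j^{D/2})$. Algorithm 1 then evaluates $O(n^{D+1})$ likelihoods. The probe test computes $mn$ gradients and needs neither training nor Hessians. That finitely many probes identify an analytic model is an idea found in [20]. Here we need a Lipschitz version of it.

**Proof of Proposition 1.** Let $\mathbb B$ be the closed span in $L^2(P_X)$ of the partial derivatives of $f_\vartheta$ with respect to the parameter, over all $\vartheta\in U$. Since $U$ is connected, the analytic map $F(\theta)=f_\theta-f_{\vartheta_1}$ takes values in $\mathbb B$. The seminorms given by
$$|u|_m^2=\sum_{i\le m}\big|E[u(X)\nabla f_{\vartheta_i}(X)]\big|^2$$
separate the points of $\mathbb B$, because $(\vartheta_i)$ is dense. The score at $\vartheta$ is $(Y-f_\vartheta(X))\nabla f_\vartheta(X)$. So Lemma 6(b) gives an $m$ for which
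$$|E_{\theta_1}G_k-E_{\theta_0}G_k|=|f_{\theta_1}-f_{\theta_0}|_m\ge c\|f_{\theta_1}-f_{\theta_0}\|_2\ge c\,h(\theta_0,\theta_1).$$

The vectors $G_k$ have fixed dimension and are sub-Gaussian uniformly over $\Theta$. For any $c'>0$ and large enough $C_1$, the centred sum at scale $j$ therefore exceeds its threshold with probability at most $c'\alpha e^{-2L_j}$. The sum of $e^{-2L_j}$ over powers of two is bounded uniformly in $n$. This proves the level.

Under the alternative, take $j\in(t/2,t]$. The mean of the sum has norm at least $cjh$, and $L_j\le L_\tau+\log2$. For large $C_2$, this norm is at least twice the threshold. ∎

## B Theoretical Results and Proofs

### B.1 Null hypothesis

Write $y(\xi,\vartheta)=1+r(\xi,\vartheta)/\eta$.

**Lemma 9.** Assume A1. For every $\tau$ and $\vartheta$, we have $\sum_{\xi\in\mathcal A_\tau}y(\xi,\vartheta)^{-4D}\le2$. For every alternative $\xi$, we have $\sum_{\vartheta\in\mathcal N_n}y(\xi,\vartheta)^{-4D}\le2$.

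**Proof.** We claim that in each sum, at most $v^{2D}$ terms have $y\le v$, for any $v\ge1$.

In the first sum, $y\le v$ forces $\delta(\theta_0,\vartheta)\le(v-1)\eta/\sqrt\tau$. This leaves at most $v^D$ choices of $\theta_0$, and likewise of $\theta_1$.

In the second sum, it forces $\delta(\theta_*,\vartheta)\le\sqrt2(v-1)\eta/\sqrt n$. This leaves at most $(1+\sqrt2(v-1))^D\le v^{2D}$ choices of $\vartheta$.

Since $y^{-4D}=\int_y^\infty4Dv^{-4D-1}dv$, each sum is at most $\int_1^\infty4Dv^{-2D-1}dv=2$. ∎

**Proof of Theorem 2.** Given $\theta$, maximality of $\mathcal N_n$ provides $\vartheta\in\mathcal N_n$ with $r(\theta,\vartheta)\le\eta$. By Lemma 9, $E_\vartheta B(\vartheta)\le2$. Then A2 and Markov's inequality give
$$E_\theta\psi\le P_\vartheta\{B(\vartheta)\ge4/\alpha\}+K\eta\le\alpha/2+\alpha/12.\qquad∎$$

### B.2 Fixed alternative hypothesis

**Proof of Theorem 3.** Put
$$s=\sqrt t\,\delta(\theta_0,\theta_1),\qquad r_\vartheta=r(\xi,\vartheta),\qquad y_\vartheta=y(\xi,\vartheta),\qquad\Gamma=2KD(1+L_\tau)/\alpha .$$
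Then $\Gamma\ge2$ and $e^R=\Gamma^{C_0D}$. The triangle inequality gives $s\le\sqrt2\,r_\vartheta$ for every $\vartheta$.

Call $\vartheta$ *near* if $r_\vartheta^2<K(L_\tau+R)$, and *far* otherwise. We prove the following stronger form of (a):
$$E_\vartheta\phi\le e^{-L_\tau-R}\ \text{ for all near }\vartheta\quad\Longrightarrow\quad E_\xi[\phi(1-\psi)]\le\alpha. \tag{2}$$

*Step 1: the weights.* For each integer $j\ge0$, the sum of $1/t$ over the locations with $e^j\le\min\{t,n/t\}<e^{j+1}$ is at most $C$. The normalizing constant of $\omega$ is therefore at most
$$C\sum_{j\ge0}(1+j)^{-1}\{1+\log(1+j)\}^{-2}\le C .$$
If $|\tau'-\tau|\le t/2$, the shorter segment of $\tau'$ has length in $[t/2,3t/2]$, and $e^{L_{\tau'}}\le2e^{L_\tau}$. Hence
$$\omega(\tau')\ge\frac c{t\,e^{L_\tau}(1+L_\tau)^2}. \tag{3}$$

*Step 2: one event bounds all the mixtures from below.* Let $\kappa=\frac12(1+s/\eta)^{-2}$ and $I=\{\tau':|\tau'-\tau|\le\kappa t\}$. Then $|I|\ge\kappa t\ge t/(4y_\vartheta^2)$ for every $\vartheta$.

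For $\tau'\in I$, obtain $\xi_{\tau'}\in\mathcal A_{\tau'}$ by rounding $\theta_0$ and $\theta_1$ to their nets. Moving the changepoint costs at most $\sqrt\kappa\,s\le\eta$ in the distance $r$, and rounding costs at most $\sqrt2\eta$. So
$$r(\xi,\xi_{\tau'})\le3\eta,\qquad y(\xi_{\tau'},\vartheta)\le4y_\vartheta .$$

By A2 and convexity, $\bar p=|I|^{-1}\sum_{\tau'\in I}p_{\xi_{\tau'}}$ is within $3K\eta$ of $p_\xi$ in total variation. The event $\Omega=\{\bar p\ge p_\xi/2\}$ therefore satisfies $P_\xi(\Omega^c)\le6K\eta=\alpha/2$. On $\Omega$, inequality (3) gives, for all $\vartheta$ at once,
$$B(\vartheta)\ge\frac{c\,(4y_\vartheta)^{-6D}}{e^{L_\tau}(1+L_\tau)^2}\cdot\frac{p_\xi}{p_\vartheta}.$$
Up to a $P_\xi$-null set, $\Omega\cap\{\psi=0\}$ is thus contained in $\bigcup_{\vartheta\in\mathcal N_n}\mathcal E_\vartheta$, where
$$\mathcal E_\vartheta=\{p_\xi<x_\vartheta\,p_\vartheta\},\qquad x_\vartheta=e^{L_\tau}\,\Gamma^{C}(4y_\vartheta)^{6D}.$$
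In the next two steps, $C$ does not depend on $C_0$.

*Step 3: far points.* By A3, $P_\xi(\mathcal E_\vartheta)\le K\sqrt{x_\vartheta}\,e^{-r_\vartheta^2/K}$. Since $y_\vartheta\le(1+\sqrt{KD}/\eta)(1+r_\vartheta/\sqrt{KD})$,
$$(4y_\vartheta)^{7D}\le\Gamma^{CD}e^{7r_\vartheta\sqrt{D/K}}\le\Gamma^{CD}e^{25D}e^{r_\vartheta^2/(2K)} .$$
For far $\vartheta$, it follows that $P_\xi(\mathcal E_\vartheta)\le y_\vartheta^{-4D}\,\Gamma^{CD}e^{-R/2}$. By Lemma 9, these probabilities sum to at most $2\Gamma^{(C-C_0/2)D}$. This is at most $\alpha/4$ for large $C_0$.

*Step 4: near points.* Here $r_\vartheta^2\le C_0\Gamma^2$, so $4y_\vartheta\le\sqrt{C_0}\,\Gamma^C$. A change of measure gives
$$E_\xi[\phi\mathbf 1_{\mathcal E_\vartheta}]\le x_\vartheta E_\vartheta\phi\le y_\vartheta^{-4D}\,C_0^{5D}\,\Gamma^{(C-C_0)D}.$$
By Lemma 9, the sum is again at most $\alpha/4$ for large $C_0$. Adding the three error terms proves (2), and hence (a).

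*Part (b).* Since $r_\vartheta^2\ge s^2/2$, no point is near. Apply (2) to $\phi\equiv1$.

*Part (c).* Let $\phi=\mathbf 1\{\Lambda>L_\tau+R+1\}$, and let $\vartheta$ be near. Let $\xi'$ equal $\theta_*$ on $S$ and $\vartheta$ elsewhere. Where $p_{\xi'}>0$, the product $p_{\xi'}e^\Lambda$ is the density of another path. So $E_{\xi'}e^\Lambda\le1$. Also
$$r(\xi',\vartheta)=\sqrt t\,\delta(\theta_*,\vartheta)\le\sqrt{2t/n}\;r_\vartheta .$$
By Markov's inequality and A2,
$$E_\vartheta\phi\le e^{-L_\tau-R-1}+K\sqrt{2K(L_\tau+R)}\;e^{-2(L_\tau+R)}\le e^{-L_\tau-R}.$$
The last step uses $R\ge C_0\log(2K)$ with $C_0$ large. Now apply (2). ∎

### B.3 Lower bound

**Proof of Theorem 4.** Let $T$ be the set of $t\le n/2$ for which (1) fails at some admissible post-change parameter. Let $t_1=\min T$. Let $t_i$ be the least element of $T$ that is at least $L^4t_{i-1}$, stopping at $t_J$. The intervals $[t_i,L^4t_i)$ cover $T$, so
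$$\sum_{t\in T}1/t\le J(1+4\log L).$$
Suppose, for a contradiction, that $J\ge L^{-2}\log n$.

Choose $\xi^i=[n-t_i,\theta_0,\theta_i]$ violating (1). Set $t_0=0$ and $I_i=(n-t_i,n-t_{i-1}]$. These blocks are disjoint. Let $\zeta^i$ be the path equal to $\theta_i$ on $I_i$ and to $\theta_0$ elsewhere. Then
$$r(\xi^i,\zeta^i)^2=t_{i-1}\delta(\theta_0,\theta_i)^2\le L^{-2},$$
so $\mathrm{TV}(P_{\xi^i},P_{\zeta^i})\le K/L$.

Let $Q_i$ be the conditional likelihood ratio of $\theta_i$ against $\theta_0$ on $I_i$. Put $x=J/L^2$ and $\bar Q_i=Q_i\mathbf 1\{Q_i\le x\}$. We have $E_{\zeta^i}\phi\le E_{\theta_0}[\phi\bar Q_i]+P_{\zeta^i}(Q_i>x)$, and therefore
$$E_{\xi^i}\phi\le E_{\theta_0}[\phi\bar Q_i]+P_{\xi^i}(Q_i>x)+2K/L. \tag{4}$$

Under $P_{\theta_0}$, let $e_i\le1$ be the conditional mean of $\bar Q_i$ given the observations before $I_i$. Taken in time order, the variables $\bar Q_i-e_i$ are martingale differences. Their second moments are at most $x$. Hence
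$$\frac1J\sum_iE_{\theta_0}[\phi\bar Q_i]\le E_{\theta_0}\phi+\sqrt{x/J}=E_{\theta_0}\phi+1/L. \tag{5}$$

Finally, $x/L\ge L^{-5}\log n$. A change of measure and Markov's inequality give
$$P_{\xi^i}(Q_i>x)\le P_{\xi^i}(e^\Lambda>x/L)+\frac xL\,P_{\theta_0}(Q_i>x)\le P_{\xi^i}(\Lambda>L-5\log L)+1/L. \tag{6}$$
By (4)–(6), inequality (1) holds on average over $i$. This contradicts its failure for every $i$. ∎

### B.4 Local alternative hypothesis

**Lemma 10.** Let Assumption 2 hold, and let $b_n=o(\sqrt L)$. Uniformly over alternatives with $t\ge\log n$ and $t\delta^2\le L^2$,
$$P_\xi(\Lambda>L+b_n)=\Phi(\rho-\sqrt{2L})+o(1).$$

**Proof.** Take any sequence of such alternatives. All sums run over $S$. We have $t\delta^3\le L^3/\sqrt{\log n}\to0$, so B2 gives $\sum E|z_k|^3\to0$. In particular, $\max|z_k|\to0$ in probability, and
$$\Lambda=-2\sum\log(1+z_k)=-2\sum z_k+\sum z_k^2+o_p(1).$$
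Given the past, $z_k$ has mean $-h_k^2/2$ and second moment $h_k^2$. By B2, each of $E(\sum z_k^2-V)^2$, $\operatorname{Var}V$ and $E\sum h_k^4$ is at most $Kt\delta^4$, which tends to zero. Therefore
$$\Lambda=\rho^2/2-2M+o_p(1),\qquad M=\sum(z_k+h_k^2/2).$$
The martingale $M$ satisfies $EM^2\le\rho^2/4$. Its predictable variance is $\rho^2/4+o_p(1)$.

Along a subsequence with $\rho^2\le L$, both sides of the claim tend to zero, the left one by Chebyshev's inequality.

Now let $\rho^2\ge L$. The predictable variance of $2M/\rho$ tends to one in probability, and the fourth moments of its increments sum to $o(1)$. The martingale central limit theorem [21, Corollary 3.1] gives $2M/\rho\to_d\mathcal N(0,1)$. So the probability equals
$$\Phi\Big((\rho-\sqrt{2L})\,\frac{\rho+\sqrt{2L}}{2\rho}\Big)+o(1).$$
The fraction is at least $1/2$, and it tends to one when $\rho-\sqrt{2L}$ stays bounded. The claim follows. ∎

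**Proof of Theorem 5.** (a) Assumption 1 is preserved when $D$ and $K$ increase. For large $n$, Theorems 2 and 3 therefore apply to $\psi_n$, with $R=O(\log^2L)$.

If $\rho^2\le L$, the power claim is trivial. If $t\delta^2\ge2(L_\tau+R)\log L$, Theorem 3(b) gives power at least $1-1/L$. In the remaining case, B1 gives
$$L/(4K)\le t\delta^2\le2(L_\tau+R)\log L .$$
For large $n$, this implies $t\delta^2\le L^2$ and $L_\tau\ge\sqrt L$. Hence
$$\min\{t,n/t\}\ge\exp(e^{\sqrt L}-1)\ge\log^5n\ge e^{4(L_\tau+R)} .$$
Apply Theorem 3(c), the bound $L_\tau\le L$, and Lemma 10.

(b) Let $T_n$ consist of the set $T$ of Theorem 4 and all $t<\log n$. If $t\delta^2\le L^2$, combine (1) with Lemma 10. Otherwise B1 gives $\rho^2\ge4L^2/K$, so $\Phi(\rho-\sqrt{2L})\to1$ and the claim is trivial.

(c) The upper bound follows from (a). For the lower bound, take any tests $\phi_n$, and let $\theta_0$ be one end of the curve. Pick $t\le n/2$ outside the set $T_n$ of part (b).

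The signal $\rho$ of $\xi=[n-t,\theta_0,\theta_1]$ is continuous in $\theta_1$. To see this, let $\xi'=[n-t,\theta_0,\theta_1']$. For $k\in S$, the $P_\xi$-mean of the $L^1$ distance between the two conditional densities of $W_k$ is at most $4\,\mathrm{TV}(P_\xi,P_{\xi'})$. Continuity then follows from A2, the triangle inequality for the Hellinger distance, and $h_k^2\le2$.

By B1, $\rho^2$ runs along the curve from $0$ to at least a positive multiple of $\log n$. So some $\theta_1$ has $\rho=\sqrt{2L}+x$. By (b), the two errors at $\theta_0$ and at this alternative sum to at least $\Phi(-x)-o(1)$. ∎

## C Proofs for the Examples

### C.1 Analytic maps

**Proof of Lemma 6.** Put $H(x)=F(\theta)-F(\theta')$ for $x=(\theta,\theta')$. Since $\Theta\times\Theta$ is compact, it suffices to work near one point, which we move to the origin. For $\lambda\in\mathbb B^*$, the function $\lambda H$ extends holomorphically to a fixed polydisc, where it is bounded by $C\|\lambda\|$.

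The ring of germs of holomorphic functions at a point is Noetherian [22, Chapter II]. So the ideal generated by all the germs $\lambda H$ is generated by finitely many of them, say $g_j=\lambda_jH$.

For large integers $k$, let $A_k$ be the set of $\lambda$ such that
$$\lambda H=\sum_ju_jg_j$$
on the open polydisc of radius $1/k$, for some holomorphic $u_j$ with $|u_j|\le k$. These sets are convex and symmetric, and they cover $\mathbb B^*$. They are closed by Montel's theorem. By Baire's theorem, one of them contains a ball centred at zero.

Thus every $\lambda$ with $\|\lambda\|\le1$ has such a representation on a common polydisc, with $|u_j|\le C$. By Cauchy's estimates, the $u_j$ are $C$-Lipschitz on the polydisc of half the radius.

For real $x$ in the smaller polydisc with $H(x)\ne0$, set $v_j(x)=g_j(x)/\|H(x)\|$. Then $|v_j(x)|\le\|\lambda_j\|$ and
$$\lambda\Big(\frac{H(x)}{\|H(x)\|}\Big)=\sum_ju_j(x)v_j(x).$$
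Taking differences and the supremum over $\|\lambda\|\le1$ gives
$$\Big\|\frac{H(x)}{\|H(x)\|}-\frac{H(x')}{\|H(x')\|}\Big\|\le C\big(|x-x'|+|v(x)-v(x')|\big).$$
The pairs $(x,v(x))$ lie in a bounded subset of a Euclidean space. Hence $\mathcal S$ is totally bounded.

(a) Cover the compact set $\{0\}\cup[0,1]\cdot\overline{\mathcal S}$ by $N\ge2$ sets of diameter at most $1/2$. By translation and scaling, every subset of $\Theta$ of diameter at most $w$ splits into $N$ sets of diameter at most $w/2$.

Iterate this in a ball of radius $v>u/2$. A $u$-separated subset of the ball then has at most
$$N^{\lceil\log_2(2v/u)\rceil}\le(4v/u)^{\log_2N}\le(1+v/u)^{2\log_2N}$$
points. If $v\le u/2$, it has at most one point.

(b) The increasing open sets $\{b\in\mathbb B:|b|_m>1/m\}$ cover the compact set $\overline{\mathcal S}$. So one of them contains it. ∎

### C.2 The three model classes

**Proof of Proposition 7.** In each class, A1 follows from Lemma 6(a), and $\delta$ is bounded.

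*Independent data.* Since $q\le p_\theta$ and $\int q\le1$,
$$h^2\le\int(p_\theta-p_{\theta'})^2/q\le\delta^2 .$$
Lemma 6(b), applied to the $L^1(q)$ norm, gives $h\ge\mathrm{TV}\ge c\delta$. So $h\asymp\delta$, which yields A2, A3 and B1. The variable $V$ is constant. Finally, $|\sqrt a-1|\le|a-1|$ gives
$$Ez_k^4\le\int(p_{\theta_0}-p_{\theta_1})^4/q^3=\delta^4 .$$

*Text and hidden Markov models.* The lower bound on the probabilities gives $|z_k|\le C\delta$. It also bounds each conditional Kullback–Leibler divergence by $C\delta^2$. The chain rule and Pinsker's inequality give A2. The upper bound in B1 and the fourth moment bound follow as well.

Let $g=F(\theta)$ and $g'=F(\theta')$. By Lemma 6(b), $\|g-g'\|_\infty\ge c\delta$. Also $\operatorname{var}_m(g-g')\le\gamma^m\delta$. So for a fixed large $m$, there is a word $vw$ of length $m$, with last symbol $w$, such that $|g-g'|\ge c\delta/2$ on every sequence ending in $vw$.

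Given any past, let $P$ and $P'$ be the laws of the next $m$ symbols under $\theta$ and $\theta'$. Then $P(v)$ is bounded below by a positive constant, and
$$|P(vw)-P'(vw)|+|P(v)-P'(v)|\ge P(v)\,|g-g'|\ge c\delta .$$
The affinity of $P$ and $P'$ is therefore at most $e^{-c\delta^2}$. Multiplying over disjoint blocks of length $m$ within each segment proves A3. The two incomplete blocks cost only a constant factor.

For $k\ge m$, the word $v$ precedes time $k$ with probability at least $c$, and then $h_k^2\ge c\delta^2$. This gives the lower bound in B1.

It remains to bound $\operatorname{Var}V$. As a function of the past,
$$h_k^2=\sum_w\frac{(g-g')^2}{(\sqrt g+\sqrt{g'})^2}$$
has norm at most $C\delta^2$. We use the coupling bound of [23] in the following form. Let a kernel be bounded below and bounded in our norm. Then the conditional mean of a function $b$ after $j$ steps has oscillation at most $C\beta^j\|b\|$ over initial pasts. Here $C$ and $\beta<1$ depend only on those two bounds, on $\gamma$ and on the alphabet.

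The kernel is constant on $S$. So $|\operatorname{Cov}(h_k^2,h_{k+j}^2)|\le C\beta^j\delta^4$ for $k,k+j\in S$, and $\operatorname{Var}V\le Ct\delta^4$.

*Time series models.* Under $P_\xi$, we have $A_\xi W=\varepsilon$ with $\varepsilon$ standard normal. The matrix $A_\xi$ is unit lower triangular, and its row $k$ lists the first $k$ coefficients of $F(\xi_k)$ in reverse order.

With at most two jumps, $\|A_\xi\|_{\rm op}\le C$. Moreover, $A_\xi$ is block triangular with at most three Toeplitz diagonal blocks. Their inverses are bounded by the $\ell^1$ norms of the reciprocal series. Hence $\|A_\xi^{-1}\|_{\rm op}\le C$, and
$$\mathrm{KL}(P_\xi\|P_{\xi'})=\tfrac12\|(A_{\xi'}-A_\xi)A_\xi^{-1}\|_F^2\asymp\|A_{\xi'}-A_\xi\|_F^2 .$$
The last quantity is at most $r(\xi,\xi')^2$, which gives A2 by Pinsker's inequality. It is at least $c\,r(\xi,\xi')^2-C$, by Lemma 6(b) applied to the $\ell^2$ norm of the first $m$ coefficients.

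Let $\mu_i\in[c,C]$ be the eigenvalues of one covariance matrix relative to the other. Then
$$\mathrm{KL}=\tfrac12\sum_i(\mu_i-1-\log\mu_i),\qquad-\log\int\sqrt{p_\xi p_{\xi'}}=\tfrac12\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}} .$$
Both are comparable to $\sum_i(\mu_i-1)^2$. This proves A3.

Let $u_k$ be the conditional mean of $W_k$ under $\theta_*$ minus that under $\theta_\circ$. The vector $(u_k)_{k\in S}$ is centred Gaussian, and its covariance has operator norm at most $C\delta^2$. Also $Eu_k^2\ge c\delta^2$ for $k\ge m$. Since $h_k^2=2(1-e^{-u_k^2/8})$, condition B1 follows. The Gaussian Poincaré inequality gives
$$\operatorname{Var}V\le C\delta^2\sum_{k\in S}Eu_k^2\le Ct\delta^4 .$$
Finally, $z_k=\exp(u_k\varepsilon_k/2-u_k^2/4)-1$, so $E[z_k^4\mid u_k]\le Cu_k^4e^{u_k^2}$. For small $\delta$, the mean of this bound is at most $C\delta^4$. ∎

### C.3 ReLU networks

**Proof of Proposition 8.** Take the pre-change regression function to be zero. Split $[0,1]$ into $M=\lfloor n^{1/4}\rfloor$ equal intervals. On the $i$th interval, let $f_i$ be the tent function with slopes $\pm a$. It is a sum of three ReLU units with coefficients $a,-2a,a$, and $\|f_i\|_2^2=a^2/(12M^3)$.

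Choose $a$ so that $t\|f_i\|_2^2=\frac15\log n$. Then $a\to0$, so $f_i$ belongs to the model for large $n$, and $\rho^2\sim\frac15\log n$.

Let $Q_i$ be the likelihood ratio of a change to $f_i$. Under the null,
$$E[Q_iQ_j]=\big(Ee^{f_i(X)f_j(X)}\big)^t .$$
This equals $1$ for $i\ne j$ and $n^{1/5+o(1)}$ for $i=j$. So $M^{-1}\sum_iQ_i$ has mean one and variance at most $n^{1/5+o(1)}/M$, which tends to zero. The average power of any test over these $M$ alternatives is therefore at most its level plus $o(1)$. ∎
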